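\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Distribution-free risk bounds for isotonic regression\\ on arbitrary partial orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a totally ordered design, the risk of isotonic least squares at a constant signal is the same for all i.i.d.\ errors $Z_i$ with mean zero and variance one. We prove that no other connected partial order has this property, but that every finite partial order has it up to constants. The risk at a constant signal is at most $C$ times the Gaussian risk, and at least $C^{-1}(\EE|Z_1|)^2$ times it, where $C$ is universal. The same comparison holds for the degrees of freedom at every monotone signal. The upper bound extends to exchangeable errors, with an additive term for their correlation. It yields oracle inequalities with Gaussian complexity terms under two moments, for every design and with no logarithmic loss. It fails for independent errors that are not identically distributed, even when their variances are equal.
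\end{abstract}

\section{Introduction}\label{sec-intro}

Let $(P,\preceq)$ be a partially ordered set with $n$ elements, such as a set of design points in $\R^d$ under the coordinatewise order. Except in Theorem~\ref{thm-exact} we allow ties, so that $\preceq$ need only be reflexive and transitive. We observe
\[
Y=\theta^*+\sigma Z,
\]
where the coordinates of $Z\sim\mu$ have mean zero and variance one. The isotonic least squares estimator (LSE) is the Euclidean projection $\hat\theta:=\Pi_P(Y)$ onto the cone
\[
\cm^P:=\{\theta\in\R^P:\theta_i\le\theta_j\text{ whenever }i\preceq j\},
\]
and its risk is $R(\hat\theta,\theta^*):=\frac1n\EE\|\hat\theta-\theta^*\|^2$.

Two quantities govern this risk. They are the statistical dimension and, for $\theta\in\cm^P$, the degrees of freedom:
\[
\delta_P(\mu):=\EE\|\Pi_P(Z)\|^2,\qquad
\df_P(\theta,\mu):=\EE\ip{Z}{\Pi_P(\theta+Z)}.
\]
For monotone $\theta^*$ one has
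\begin{equation}\label{eq-riskdf}
\frac n{\sigma^2}R(\hat\theta,\theta^*)\le\df_P(\theta^*/\sigma,\mu),
\end{equation}
and both sides equal $\delta_P(\mu)$ when $\theta^*$ is constant. Under the standard Gaussian law $\gamma$, the degrees of freedom are the expected number of distinct values of the fit \cite{MW}.

When $P$ is a chain, Soloff, Guntuboyina and Pitman \cite{SGP} proved that
\begin{equation}\label{eq-sgp}
\delta_P(\mu)=\rho n+(1-\rho)\,\delta_P(\gamma),\qquad \delta_P(\gamma)=1+\tfrac12+\dots+\tfrac1n,
\end{equation}
for every exchangeable $\mu$ with pairwise correlation $\rho$. They asked about exact calculations for other shape constraints. Our aim is to determine how much of \eqref{eq-sgp} remains true on a general partial order.

The identity itself does not extend. By Theorem~\ref{thm-exact}, chains are the only connected orders for which it holds, even among i.i.d.\ errors. Our main result, Theorem~\ref{thm-main}, shows that it extends as an inequality. There is a universal constant $C$ such that
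\begin{equation}\label{eq-intro1}
\delta_P(\mu)\le\rho n+C(1-\rho)\,\delta_P(\gamma)
\end{equation}
for every $P$ and every exchangeable $\mu$. For i.i.d.\ errors the comparison is two-sided and holds at every signal:
\begin{equation}\label{eq-intro2}
\frac{(\EE|Z_1|)^2}{C}\,\df_P(\theta,\gamma)\le\df_P(\theta,\mu)\le C\,\df_P(\theta,\gamma)
\qquad\text{for all }\theta\in\cm^P.
\end{equation}
The constant does not depend on the sample size, the dimension, the design, the signal or the error law. At a nonconstant signal the comparison concerns the right side of \eqref{eq-riskdf}; we do not claim that the two risks are comparable there.

For chains, risk bounds under a second moment go back to Zhang \cite{Zhang}. Baraud \cite{Baraud} recently studied the robustness of the isotonic LSE to heteroscedasticity. In two or more dimensions, the bounds for the LSE due to Chatterjee, Guntuboyina and Sen \cite{CGS} and Han, Wang, Chatterjee and Samworth \cite{HWCS} assume Gaussian errors. Deng and Zhang \cite{DZ} work under moment conditions, but with block estimators in place of the LSE.

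There is also a general theory of least squares with heavy tails, developed by Han and Wellner \cite{HW1,HW2} and Kuchibhotla and Patra \cite{KP}, which derives rates from entropy or envelope conditions on the model. The classical multiplier inequality \cite[Lemma 2.9.1]{VW} needs no such conditions. However, it requires $\int_0^\infty\PP(|Z_1|>u)^{1/2}\,du<\infty$, which is more than finite variance, and it involves the complexity of the model on random samples of all smaller sizes. The bounds \eqref{eq-intro1} and \eqref{eq-intro2} refer only to the Gaussian problem on the given design. Any bound on the Gaussian statistical dimension or degrees of freedom therefore transfers, however it was obtained. We know of no earlier comparison of this kind. It is false for general convex cones (Remark~\ref{rem-cones}).

The proof occupies Section~\ref{sec-main}. Level sets reduce the problem to the largest sum of errors over an upper set. Chaining bounds this maximum by its Gaussian counterpart plus the contribution of rare large errors. Since upper sets form a lattice, that contribution is superadditive in the large errors. This lets us bound it by a small fraction of the worst case over all error laws, and then absorb it. Section~\ref{sec-cons} derives risk bounds, characterizes the connected orders that are exactly distribution-free, and gives examples showing the limits of the theorem.

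\section{Main Result}\label{sec-main}

For $B\subseteq P$, call $U\subseteq B$ an \emph{upper set of $B$} if $i\in U$, $j\in B$ and $i\preceq j$ imply $j\in U$. Write $z(U):=\sum_{i\in U}z_i$ and
\[
M_B(z):=\max\{z(U):U\text{ is an upper set of }B\}.
\]
The function $M_B$ is nonnegative, nondecreasing, convex and positively homogeneous, and hence subadditive. Scalars are added to vectors coordinatewise. Throughout, $G$ is a standard Gaussian vector.

Fix $\theta\in\cm^P$ and call $x$ \emph{feasible} if $\theta+x\in\cm^P$. Define
\[
V(z):=\sup_{x\text{ feasible}}\Big\{\ip zx-\tfrac12\|x\|^2\Big\},\qquad
F(z):=\sup_{x\ge0\text{ feasible}}\Big\{\ip zx-\tfrac12\|x\|^2\Big\}.
\]
These functions are convex and satisfy $0\le F\le V\le\frac12\|z\|^2$. The feasible set is convex and contains $0$, so
\begin{equation}\label{eq-scale}
V(\lambda z)\le\max(\lambda,\lambda^2)V(z)\qquad(\lambda\ge0),
\end{equation}
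and likewise for $F$. The supremum defining $V$ is attained at $\hat x=\Pi_P(\theta+z)-\theta$, and the projection inequality gives $\|\hat x\|^2\le\ip z{\hat x}$. This proves \eqref{eq-riskdf}, as well as
\begin{equation}\label{eq-Vdf}
\EE V(Z)\le\df_P(\theta,\mu)\le2\,\EE V(Z).
\end{equation}
When $\theta$ is constant, $2V(z)=\|\Pi_P(z)\|^2$.

We begin with a version of the classical description of the LSE by its level sets \cite{RWD}. For $t\in\R$, put $Q_t:=\{i:\theta_i\le t\}$ and $w_t:=t-\theta$. On $Q_t$ the vector $w_t$ is nonnegative and order-reversing.

\begin{lemma}\label{lem-level}
Let $(U_t)_{t\in\R}$ be a measurable family in which $U_t$ is an upper set of $Q_t$, empty for large $t$. Then $x_i:=\mathrm{Leb}\{t:i\in U_t\}$ defines a feasible vector. Moreover,
\[
F(z)=\int_\R M_{Q_t}(z-w_t)\,dt.
\]
\end{lemma}

\begin{proof}
Let $T_i=(-\infty,\theta_i)\cup\{t:i\in U_t\}$. If $i\preceq j$ then $T_i\subseteq T_j$. For large $b$, the set $T_i\cap(-b,\infty)$ has measure $b+\theta_i+x_i$. Hence $x$ is feasible.

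Since $\{t:i\in U_t\}\subseteq[\theta_i,\infty)$, the integral of $t-\theta_i$ over this set is at least $x_i^2/2$. Thus
\[
\int(z-w_t)(U_t)\,dt\le\ip zx-\tfrac12\|x\|^2.
\]
Taking each $U_t$ to be a maximizer shows that the integral in the lemma is at most $F(z)$. Conversely, any feasible $x\ge0$ arises from $U_t=\{i\in Q_t:\theta_i+x_i>t\}$, and for this family the last display is an equality.
\end{proof}

\begin{theorem}\label{thm-main}
There is a universal constant $C$ with the following property. Let $P$ be finite, let $\theta\in\cm^P$, and let the coordinates of $Z\sim\mu$ have mean zero and variance one.
\begin{enumerate}
\item[(i)] If the coordinates are i.i.d., then
\[
C^{-1}(\EE|Z_1|)^2\,\df_P(\theta,\gamma)\le\df_P(\theta,\mu)\le C\,\df_P(\theta,\gamma).
\]
\item[(ii)] If $n\ge2$ and $Z$ is exchangeable with pairwise correlation $\rho$, then
\begin{gather*}
\df_P(\theta,\mu)\le2\,\EE V(Z)\le\rho n+C\,\df_P(\theta,\gamma),\\
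\delta_P(\mu)\le\rho n+C(1-\rho)\,\delta_P(\gamma).
\end{gather*}
\end{enumerate}
\end{theorem}

The proof uses three more lemmas and two propositions. We make no attempt to optimize the constants. A \emph{random subset of density $p$} contains each point independently with probability $p$. We write $\DD:=\{2^k:k\in\mathbb Z\}$, and $\cs$ for the class of random vectors whose coordinates are i.i.d., symmetric and of variance at most one.

The first lemma uses the lattice structure of upper sets. The supermodularity behind it is classical \cite{Topkis}.

\begin{lemma}\label{lem-thin}
Let $B'\subseteq B$, $z\in\R^B$, $b>0$ and $0\le p\le q\le1$ with $q>0$. Let $S$ and $S^+$ be random subsets of $B'$ of densities $p$ and $q$. Then
\[
\EE M_B(z+b\one_S)-M_B(z)\le\frac{2p}q\Big[\EE M_B(z+b\one_{S^+})-M_B(z)\Big].
\]
\end{lemma}

\begin{proof}
For $u,u'\ge0$ and upper sets $U,U'$,
\[
(z+u)(U)+(z+u')(U')\le(z+u+u')(U\cup U')+z(U\cap U').
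\]
Hence the nondecreasing function $u\mapsto M_B(z+u)-M_B(z)$ is superadditive on $u\ge0$. Suppose $p>0$ and let $m=\lfloor q/p\rfloor\ge q/(2p)$. Give the points of $B'$ independent uniform labels in $[0,1]$. The points with labels in $[0,q)$ form a copy of $S^+$. It contains $m$ disjoint copies of $S$, corresponding to the intervals $[(j-1)p,jp)$. Apply superadditivity and take expectations.
\end{proof}

The second lemma bounds the effect of dependence by the mutual information $I(\cdot\,;\cdot)$. Part (a) is standard in information-theoretic chaining \cite{AAV}. Part (b) uses the sequential coupling of Marton \cite{Marton}.

\begin{lemma}\label{lem-info}
Let $T$ be a random variable with finitely many values.
\begin{enumerate}
\item[(a)] Let $\xi$ have independent centered coordinates with $|\xi_i|\le b$ and $\EE\xi_i^2\le1$. If $v(T)$ has entries in $\{0,\pm1\}$, then
\[
\EE\ip\xi{v(T)}\le b\,I(\xi;T)+b^{-1}\EE\|v(T)\|^2.
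\]
\item[(b)] Let $S$ be a random subset of density $p\le\frac12$. Let $S'$ have density $2p$ and be independent of $T$. If adding a point to the second argument of $f$ increases $f$ by an amount in $[0,1]$, then
\[
\EE f(T,S)\le\EE f(T,S')+I(S;T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\EE e^{\pm\xi_i/b}\le e^{1/b^2}$. So $\exp(\ip\xi{v(T)}/b-\|v(T)\|^2/b^2)$ has mean at most one under the product of the laws of $\xi$ and $T$. The variational formula for relative entropy gives the claim.

(b) Enumerate the points. Let $q_i$ be the conditional probability that $i\in S$, given $T$ and the membership of the earlier points. Take independent uniform variables $u_i$, independent of $T$. Put $i\in S$ if $u_i\le q_i$, and $i\in S'$ if $u_i\le2p$. Then
\[
\EE f(T,S)-\EE f(T,S')\le\EE|S\setminus S'|=\sum_i\EE(q_i-2p)_+.
\]
The Bernoulli relative entropy is nonnegative and satisfies $\mathrm{kl}(q,p)\ge q-\log(1+(e-1)p)\ge q-2p$. By the chain rule, $\sum_i\EE\,\mathrm{kl}(q_i,p)=I(S;T)$.
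\end{proof}

The third lemma turns a Gaussian maximum into approximations of a random set at all scales. It is a form of the lower bound in Talagrand's majorizing measure theorem \cite{Tal}, and we claim no novelty for it. The information-theoretic formulation is in the spirit of Liu \cite{Liu}, and the argument through Gaussian estimation is in the spirit of Zadik \cite{Zadik}.

\begin{lemma}\label{lem-gauss}
Let $X$ be a random member of a family $\mathcal U$ of subsets of a finite set. Let $c:\mathcal U\to\R$ and
\[
W:=\EE\max_{U\in\mathcal U}\{G(U)-c(U)\}+\EE c(X).
\]
There are random sets $(X_a)_{a\in\DD}$, conditionally independent given $X$ and each with the law of $X$, such that $I_a:=I(X;X_a)$ and $D_a:=\EE|X\triangle X_a|$ satisfy
\[
\sum_{a\in\DD}\Big(aI_a+\frac{D_a}a\Big)\le12W.
\]
\end{lemma}

\begin{proof}
Take $G$ independent of $X$ and let $O_\lambda=\lambda\one_X+G$. Put
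\[
e(\lambda)=\EE\big\|\one_X-\EE[\one_X\mid O_\lambda]\big\|^2,\qquad \iota(\lambda)=I(X;O_\lambda).
\]
Then $e$ is nonincreasing and $\iota$ is nondecreasing. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $\iota(\lambda)=\int_0^\lambda s\,e(s)\,ds$.

Let $U_\lambda$ attain
\[
\psi(\lambda)=\max_{U\in\mathcal U}\Big\{G(U)-c(U)-\tfrac\lambda2|U\triangle X|\Big\},
\]
with a fixed rule for ties. Up to a term not involving $U$, the objective is $O_\lambda(U)-c(U)-\lambda|U|/2$. So $U_\lambda$ is a function of $O_\lambda$, and $e(\lambda)\le\EE|U_\lambda\triangle X|$. The function $\psi$ is piecewise linear with slope $-\frac12|U_\lambda\triangle X|$, and it equals $G(X)-c(X)$ for large $\lambda$. Using Fubini's theorem for the first equality,
\[
\int_0^\infty\frac{\iota(\lambda)}{\lambda^2}\,d\lambda=\int_0^\infty e(\lambda)\,d\lambda\le2\,\EE[\psi(0)-\psi(\infty)]=2W.
\]
For each $a$, use fresh randomness to generate $O_{1/a}$, and draw $X_a$ from the posterior law of $X$ given $O_{1/a}$. Then $D_a=2e(1/a)$ and $I_a\le\iota(1/a)$. By monotonicity,
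\[
\lambda e(\lambda)\le2\int_{\lambda/2}^\lambda e(s)\,ds,\qquad
\frac{\iota(\lambda)}\lambda\le2\int_\lambda^{2\lambda}\frac{\iota(s)}{s^2}\,ds.
\]
Summing over $\lambda\in\DD$ gives the bound $8W+4W$.
\end{proof}

Both propositions below use the following sparse errors. For $0<q\le1$, let $S,S'$ be independent random subsets of density $q$, and set
\[
r:=\sqrt{q/2},\qquad \xi^q:=\frac{\one_S-\one_{S'}}{2r}.
\]
Then $\xi^q\in\cs$ and $r|\xi^q_i|\le\frac12$. By Jensen's inequality in $S'$,
\begin{equation}\label{eq-sparse}
\EE M_B(\one_S-2q)\le\EE M_B(\one_S-\one_{S'}-q)=2r\,\EE M_B(\xi^q-r).
\end{equation}
For $Z\in\cs$ and $a\in\DD$ we write $p_a:=\PP(a<|Z_1|\le2a)$, so that
\begin{equation}\label{eq-pa}
\sum_{a\in\DD}a^2p_a\le1.
\end{equation}
Finally, fix the constants $L:=512$, $\kappa:=1024$ and $A:=122\kappa^2$.

The first proposition is the comparison at a single level, with the errors truncated according to the weights.

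\begin{proposition}\label{prop-level}
Let $Q\subseteq P$ and let $w\ge0$ be order-reversing on $Q$. For $Z\in\cs$, put $\tilde Z_i:=Z_i\,1\{|Z_i|w_i\le L\}$. Then
\[
\EE M_Q(\tilde Z-w)\le\EE M_Q(AG-w).
\]
\end{proposition}

\begin{proof}
Let $\Gamma:=\sup_{Z\in\cs}\EE M_Q(\tilde Z-w)$, which is at most $n$. Fix $Z\in\cs$. Let $X$ be an upper set attaining $M_Q(\tilde Z-w)$, chosen as a function of $Z$. Apply Lemma~\ref{lem-gauss} to the upper sets of $Q$ with $c(U)=w(U)/A$, so that
\begin{equation}\label{eq-W}
AW=\EE M_Q(AG-w)+\EE w(X).
\end{equation}
We take the sets $X_a$ independent of $Z$ given $X$.

\emph{Step 1: chaining.} Let $Z^a_i=\tilde Z_i\,1\{|\tilde Z_i|\le a\}$ and $\Delta_a=Z^a(X)-Z^a(X_a)$. The coordinates of $Z^a$ are independent and symmetric. By Lemma~\ref{lem-info}(a), $|\EE Z^a(X_a)|\le aI_a+n/a$, which tends to zero as $a\to\infty$. Thus $\EE\Delta_a\to\EE\tilde Z(X)$. At the starting scale, $\EE\Delta_\kappa\le\kappa D_\kappa\le12\kappa^2W$. The increments are
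\[
\Delta_{2a}-\Delta_a=\ip{Z^{2a}}{\one_{X_a}-\one_{X_{2a}}}+\ip{Z^{2a}-Z^a}{\one_X-\one_{X_a}}.
\]
Conditional independence gives $I(Z;X_a,X_{2a})\le I_a+I_{2a}$. By Lemma~\ref{lem-info}(a), the first term has mean at most
\[
2a(I_a+I_{2a})+\frac{D_a+D_{2a}}{2a},
\]
and these bounds sum to at most $36W$. For the second term, define
\[
Q^a:=\{i\in Q:aw_i\le L\},\qquad S_a:=\{i\in Q^a:a<|Z_i|\le2a\}.
\]
Then $Q^a$ is an upper set of $Q$, and $S_a$ is a random subset of $Q^a$ of density $p_a$. The vector $Z^{2a}-Z^a$ vanishes off $S_a$. Therefore
\begin{equation}\label{eq-chain}
\EE\tilde Z(X)\le(12\kappa^2+36)W+\sum_{a\ge\kappa}2a\,\EE|S_a\cap(X\triangle X_a)|.
\end{equation}

\emph{Step 2: large errors near a fixed upper set.} Fix $a\ge\kappa$, and let $q=\kappa^2/a^2$ and $r=\sqrt{q/2}$. By \eqref{eq-pa}, $2p_a\le q\le1$. On $Q^a$ we have $w_i\le L/a\le r$, so $\xi:=\xi^q$ agrees there with its truncation $\tilde\xi$. For an upper set $U_0$ of $Q$, define
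\[
f_+(U_0,S):=M_{Q^a\setminus U_0}(\one_S-2q),\qquad
f_-(U_0,S):=M^\downarrow_{Q^a\cap U_0}(\one_S-2q),
\]
where $M^\downarrow$ is the maximum for the reversed order, that is, over lower sets. We claim that, if $S$ has density $q$,
\begin{equation}\label{eq-fpm}
\EE f_\pm(U_0,S)\le2r\big(\Gamma+w(U_0)\big).
\end{equation}

If $U$ is an upper set of $Q^a\setminus U_0$, then $U\cup U_0$ is an upper set of $Q$. Hence
\[
(\xi-r)(U)\le(\tilde\xi-w)(U)\le M_Q(\tilde\xi-w)-(\tilde\xi-w)(U_0).
\]
The right side does not depend on $U$ and has mean at most $\Gamma+w(U_0)$. With \eqref{eq-sparse}, this proves the claim for $f_+$.

If $U$ is a lower set of $B:=Q^a\cap U_0$, then $B\setminus U$ is an upper set of $Q$. Hence
\[
(-\xi-r)(U)\le-(\tilde\xi-w)(U)\le M_Q(\tilde\xi-w)-(\tilde\xi-w)(B).
\]
Since $w(B)\le w(U_0)$ and $-\xi$ has the law of $\xi$, the claim for $f_-$ follows in the same way.

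\emph{Step 3: absorption.} The set $Q^a\cap(X\setminus X_a)$ is an upper set of $Q^a\setminus X_a$, and $Q^a\cap(X_a\setminus X)$ is a lower set of $Q^a\cap X_a$. Thus
\[
|S_a\cap(X\triangle X_a)|\le2q\,|X\triangle X_a|+f_+(X_a,S_a)+f_-(X_a,S_a).
\]
Lemma~\ref{lem-info}(b) replaces $S_a$ by a set of density $2p_a$ independent of $X_a$, at a cost of $I(S_a;X_a)\le I_a$. Since $f_\pm(U_0,\emptyset)=0$, Lemma~\ref{lem-thin} then raises the density to $q$ and gains a factor $4p_a/q$. Using \eqref{eq-fpm} and $\EE w(X_a)=\EE w(X)$, we obtain
\[
\EE f_\pm(X_a,S_a)\le I_a+\frac{4p_a}r\big(\Gamma+\EE w(X)\big).
\]
Consequently,
\[
2a\,\EE|S_a\cap(X\triangle X_a)|\le4aI_a+4\kappa^2\frac{D_a}a+\frac{16\sqrt2}\kappa\,a^2p_a\big(\Gamma+\EE w(X)\big).
\]
Insert this in \eqref{eq-chain}. By Lemma~\ref{lem-gauss}, \eqref{eq-pa} and \eqref{eq-W},
\[
\EE\tilde Z(X)\le61\kappa^2W+\tfrac12\big(\Gamma+\EE w(X)\big)
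=\tfrac12\EE M_Q(AG-w)+\tfrac12\Gamma+\EE w(X).
\]
Subtract $\EE w(X)$ and take the supremum over $Z\in\cs$. This gives $\Gamma\le\frac12\EE M_Q(AG-w)+\frac12\Gamma$, as required.
\end{proof}

The truncation cannot be removed at a single level, as the case $n=1$ with $w$ large shows. It can be removed after integrating over the levels.

\begin{proposition}\label{prop-F}
For every $Z\in\cs$ we have $\EE F(Z)\le660A^2\,\EE F(G)$.
\end{proposition}

\begin{proof}
Let $F^*:=\sup_{Z\in\cs}\EE F(Z)\le n/2$, and fix $Z\in\cs$. Define
\[
\Lambda:=\{(a,h)\in\DD^2:h\le a,\ ah\ge256\},\qquad
B_{t,h}:=\{i:h\le t-\theta_i<2h\}.
\]
In this proof, $(S_a)_{a\in\DD}$ denotes a family of independent random subsets of $P$ with densities $p_a$. Put
\[
J_t:=\sum_{(a,h)\in\Lambda}a\,\one_{S_a\cap B_{t,h}}.
\]
In the first three steps we fix $t$ and write $M,w,J,B_h$ for $M_{Q_t},w_t,J_t,B_{t,h}$.

\emph{Step 1: the truncated errors are dominated by $J$.} We have $Z\le\tilde Z+Z^\sharp$, where $Z^\sharp_i=Z_i\,1\{Z_iw_i>L\}$. For $i\in B_h$, set $K_i=a$ if $a<Z_i\le2a$ and $(a,h)\in\Lambda$. Set $K_i=0$ in all other cases.

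Then $Z^\sharp\le w+2K$. Indeed, suppose that $Z_i^\sharp>0$, $i\in B_h$ and $a<Z_i\le2a$. Then $4ah>L$, so $ah\ge256$. Either $(a,h)\in\Lambda$, or else $Z_i\le2a\le h\le w_i$.

For $i\in B_h$ and $(a,h)\in\Lambda$, symmetry gives $s:=\PP(K_i\ge a)=\frac12\sum_{a'\ge a}p_{a'}\le\frac12$. Also $\PP(J_i\ge a)\ge1-e^{-2s}\ge s$. Both $K$ and $J$ have independent coordinates, so $J$ stochastically dominates $K$. By subadditivity and Proposition~\ref{prop-level},
\begin{equation}\label{eq-split}
\EE M(Z-10w)\le\EE M(AG-w)+2\,\EE M(J-4w).
\end{equation}

\emph{Step 2: adding the terms of $J$ one at a time.} The terms of $J$ are independent and nonnegative, and $M(-4w)=0$. Enumerate $\Lambda$, and let $J^-$ be the sum of the terms preceding $(a,h)$. Put
\[
q=h/a,\qquad r_{a,h}=\sqrt{h/(2a)},
\]
and note that $p_a\le a^{-2}\le q\le1$. Let $S\subseteq B_h$ be an independent random subset of density $q$. By Lemma~\ref{lem-thin}, applied conditionally on $J^-$, adding the term $(a,h)$ increases $\EE M(J^--4w)$ by at most
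\begin{align*}
\frac{2p_a}q\,\EE M(J^-+a\one_S-4w)
&\le\frac{2p_a}q\Big[\EE M(J-2w)+a\,\EE M_{B_h}(\one_S-2q)\Big]\\
&\le\frac{2p_a}q\Big[\EE M(J-2w)+2a\,r_{a,h}\,\EE M_{B_h}(AG-r_{a,h})\Big].
\end{align*}
The first line uses $w\ge h=aq$ on $B_h$ and $w\ge0$ elsewhere. The second uses \eqref{eq-sparse} and Proposition~\ref{prop-level} with the constant weight $r_{a,h}$, for which $\xi^q$ is unaffected by truncation.

By \eqref{eq-pa}, $\sum_\Lambda2p_a/q=\sum_\Lambda2a^2p_a/(ah)\le1/64$. Summing the increments and using monotone convergence,
\begin{equation}\label{eq-tel}
\EE M(J-4w)\le\frac1{64}\EE M(J-2w)+\sum_{(a,h)\in\Lambda}a^2p_a\,\frac{4r_{a,h}}h\,\EE M_{B_h}(AG-r_{a,h}).
\end{equation}

\emph{Step 3: the first term of \eqref{eq-tel}.} Let $(S_a')$ be an independent copy of $(S_a)$, and put $\zeta=\sum_{a\ge1}a(\one_{S_a}-\one_{S'_a})$. Then $\zeta/\sqrt2\in\cs$, and $\zeta$ does not depend on $t$. Its conditional mean given the sets $S_a\cap B_h$, $(a,h)\in\Lambda$, is $J-\EE J$. For $i\in B_h$,
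\[
\EE J_i\le\sum_{a\ge256/h}ap_a\le\frac h{256}\le\frac{w_i}{256}.
\]
So Jensen's inequality gives $\EE M(J-2w)\le\EE M(\zeta-\sqrt2\,w)$. By Lemma~\ref{lem-level},
\begin{equation}\label{eq-first}
\int\EE M_{Q_t}(J_t-2w_t)\,dt\le\sqrt2\,\EE F(\zeta/\sqrt2)\le\sqrt2\,F^*.
\end{equation}

\emph{Step 4: the second term of \eqref{eq-tel}.} Fix $a$ and write $r_h=r_{a,h}$. Here $h$ ranges over the finitely many values with $(a,h)\in\Lambda$. Let $U_{t,h}$ attain $M_{B_{t,h}}(AG-r_h)$, and put
\[
y^h_i:=\mathrm{Leb}\{t:i\in U_{t,h}\}\in[0,h],\qquad x^h:=\frac{r_h}h\,y^h,\qquad x:=\sum_hx^h.
\]
Each $U_{t,h}$ is an upper set of $Q_{t-h}$, so $y^h$ is feasible by Lemma~\ref{lem-level}. Since $\sum_hr_h/h=\sum_h(2ah)^{-1/2}\le1$, the vector $x\ge0$ is feasible too. Moreover $0\le x^h_i\le r_h$ and $\sum_{h'\le h}r_{h'}\le4r_h$, whence
\[
x_i^2\le2\sum_hx_i^h\sum_{h'\le h}x_i^{h'}\le8\sum_hr_hx_i^h.
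\]
It follows that
\begin{equation}\label{eq-second}
\sum_h\frac{4r_h}h\int M_{B_{t,h}}(AG-r_h)\,dt=4A\ip Gx-4\sum_{h,i}r_hx_i^h\le F(4AG).
\end{equation}

Now integrate \eqref{eq-split} over $t$. By Lemma~\ref{lem-level} and \eqref{eq-scale}, the left side becomes $10\,\EE F(Z/10)\ge\frac1{10}\EE F(Z)$. Combining \eqref{eq-tel}, \eqref{eq-first}, \eqref{eq-second} and \eqref{eq-pa} yields
\[
\frac1{10}\EE F(Z)\le\EE F(AG)+\frac{\sqrt2}{32}F^*+2\,\EE F(4AG)\le33A^2\,\EE F(G)+\frac1{20}F^*.
\]
Taking the supremum over $Z\in\cs$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\emph{The upper bound in (i).} Define $F^-$ like $F$, but with $x\le0$. Then $F^-(z)$ is the functional $F$ for the reversed order and the signal $-\theta$, evaluated at $-z$. So Proposition~\ref{prop-F} also applies to $F^-$. If $x$ is feasible, so are $\max(x,0)$ and $\min(x,0)$. Hence
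\begin{equation}\label{eq-VF}
V\le F+F^-\le2V.
\end{equation}
Let $Z'$ be an independent copy of $Z$. Jensen's inequality and \eqref{eq-scale} give $\EE V(Z)\le2\,\EE V((Z-Z')/\sqrt2)$, and $(Z-Z')/\sqrt2\in\cs$. Therefore
\begin{equation}\label{eq-C0}
\EE V(Z)\le C_0\,\EE V(G),\qquad C_0:=2640A^2.
\end{equation}
The upper bound follows from \eqref{eq-Vdf}.

\emph{The lower bound in (i).} Let $\varepsilon$ be a vector of independent fair signs. Write $G=G'+G''$, where $G'_i=G_i\,1\{|G_i|\le b\}$. Choose a universal $b\ge1$ so that the standard deviation $s$ of $G''_1$ satisfies $2sC_0\le1$. By \eqref{eq-scale} and \eqref{eq-C0},
\[
\EE V(2G'')\le2s\,\EE V(G''/s)\le\EE V(G).
\]
Convexity in each coordinate gives $\EE V(2G')\le\EE V(2b\varepsilon)\le4b^2\,\EE V(\varepsilon)$. Since $V(G)\le\frac12V(2G')+\frac12V(2G'')$, we conclude that $\EE V(G)\le4b^2\,\EE V(\varepsilon)$.

Now let $u$ be a median of $Z_1$. Realize $\varepsilon_i$ as the sign of $Z_i-u$, randomizing when $Z_i=u$ so that the sign is fair. Then $\EE[Z\mid\varepsilon]=m\varepsilon$, where $m=\EE|Z_1-u|\le1$. As $|u|\le m$, we have $\EE|Z_1|\le2m$. Thus
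\[
\EE V(Z)\ge\EE V(m\varepsilon)\ge m^2\,\EE V(\varepsilon)\ge\frac{(\EE|Z_1|)^2}{16b^2}\,\EE V(G),
\]
and \eqref{eq-Vdf} gives the lower bound.

\emph{Part (ii).} We compare sampling with and without replacement, in the manner of Hoeffding \cite{Hoe}. Let $\phi:P\to P$ be a uniformly random map. For each point in its range, choose one preimage $i$ uniformly and set $\pi(i)=\phi(i)$. Complete $\pi$ to a permutation uniformly at random.

By symmetry, $\pi$ is uniform. Given $\pi$, the value $\phi(i)$ equals $\pi(i)$ with probability $\beta=1-(1-1/n)^n$, and is otherwise uniform on the remaining points. For a vector $z$ with sum zero, this gives
\begin{equation}\label{eq-couple}
\EE[z\circ\phi\mid\pi]=\alpha\,z\circ\pi,\qquad
\alpha=\frac{n\beta-1}{n-1}=1-\Big(1-\frac1n\Big)^{n-1}\ge\frac12.
\end{equation}
The coordinates of $z\circ\phi$ are i.i.d.\ and centered, with variance $s^2=\|z\|^2/n$. Apply Jensen's inequality, \eqref{eq-scale}, and \eqref{eq-C0} for the signal $\theta/s$ (the case $s=0$ is trivial):
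\[
\EE V(z\circ\pi)\le4\,\EE V(z\circ\phi)\le4C_0\,\EE V(sG).
\]
Use this conditionally with $z=Z-\bar Z$, where $\bar Z$ is the average of the coordinates. The feasible set is invariant under adding constants, so $2V(Z)=n\bar Z^2+2V(Z-\bar Z)$. Since $\EE\,n\bar Z^2=\rho n+1-\rho$, exchangeability gives
\[
2\,\EE V(Z)\le\rho n+(1-\rho)+8C_0\,\EE V(sG).
\]
Here $s$ is now random and independent of $G$, with $\EE s^2=(1-\rho)(1-1/n)\le1$.

For general $\theta$ we use $V(sG)\le(1+s^2)V(G)$, and for $\theta=0$ we use $V(sG)=s^2V(G)$. The term $1-\rho\le2$ is absorbed because $\df_P(\theta,\gamma)\ge\EE V(G)\ge\frac12$. This proves both inequalities.
\end{proof}

The case $w=0$ of Proposition~\ref{prop-level} has a consequence outside regression. On a lattice of sets, the empirical process at every sample size is controlled by Gaussian white noise.

\begin{corollary}\label{cor-emp}
Let $\mathcal C$ be a countable family of events in a probability space $(\Omega,\nu)$. Suppose that $\mathcal C$ contains $\emptyset$ and $\Omega$ and is closed under finite unions and intersections. Let $\nu_m$ be the empirical measure of $m$ independent draws from $\nu$. Let $\mathbb W$ be the centered Gaussian process on $\mathcal C$ with covariance $\nu(U\cap U')$. Then, for every $m\ge1$,
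\[
\EE\sup_{U\in\mathcal C}\sqrt m\,|\nu_m(U)-\nu(U)|\le6A\,\EE\sup_{U\in\mathcal C}\mathbb W(U).
\]
\end{corollary}

\begin{proof}
By monotone convergence we may assume that $\mathcal C$ is finite. Order its atoms by declaring $i\preceq j$ when every member containing $i$ contains $j$. The members of $\mathcal C$ are then exactly the upper sets. By continuity we may assume that the atoms have positive rational masses. Split them into tied points of mass $1/n$, with $n\ge2$, and call the resulting ordered set $P$.

Let $N_i$ be the number of draws equal to $i$, and put $Z_i=\sqrt{n/m}\,(N_i-m/n)$. This vector is exchangeable, has sum zero and satisfies $\EE\|Z\|^2\le n$. Applying \eqref{eq-couple}, symmetrization and Proposition~\ref{prop-level} with $w=0$ gives
\[
\EE M_P(\pm Z)\le2\sqrt2\,A\,\EE M_P(G).
\]
Add the two bounds and divide by $\sqrt n$.
\end{proof}

\section{Consequences for Isotonic Regression}\label{sec-cons}

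Theorem~\ref{thm-main} gives an oracle inequality whose complexity term involves only Gaussian errors. Below, $C$ is a universal constant that may change from line to line.

\begin{corollary}\label{cor-oracle}
Let $n\ge2$, and let $Z$ be exchangeable with mean zero, variance one and pairwise correlation $\rho$. For every $\theta^*\in\R^P$, monotone or not,
\[
R(\hat\theta,\theta^*)\le\rho\sigma^2+\inf_{\theta\in\cm^P}\Big\{\frac1n\|\theta-\theta^*\|^2+\frac{C\sigma^2}n\,\df_P(\theta/\sigma,\gamma)\Big\}.
\]
If $\theta$ has average $\bar\theta$ and is constant on each block of a partition $P_1,\dots,P_k$ of $P$, then
\[
\df_P(\theta/\sigma,\gamma)\le\min\Big\{\sum_{j=1}^k\delta_{P_j}(\gamma),\ \ \delta_P(\gamma)+\frac{\|\theta-\bar\theta\|}\sigma\sqrt{\delta_P(\gamma)}\Big\}.
\]
\end{corollary}

\begin{proof}
Rescale so that $\sigma=1$. As in Bellec \cite{Bellec}, expanding $\|Y-\hat\theta\|^2+\|\hat\theta-\theta\|^2\le\|Y-\theta\|^2$ gives
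\[
\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+2V(Z).
\]
Theorem~\ref{thm-main}(ii) now gives the first claim. A feasible vector is monotone on each $P_j$, so $2V(G)\le\sum_j\|\Pi_{P_j}(G)\|^2$. Finally, we may assume $\bar\theta=0$. The function $z\mapsto\|\Pi_P(z)\|$ is the support function of $\{x\in\cm^P:\|x\|\le1\}$, so
\[
\ip G{\Pi_P(\theta+G)}\le\|\Pi_P(G)\|\big(\|\theta\|+\|\Pi_P(G)\|\big).
\]
Take expectations.
\end{proof}

For example, it is shown in \cite{CGS} that $\delta_P(\gamma)\le C\log^8(en)$ for every two-dimensional rectangular grid. Cutting $P=\{1,\dots,m\}^d$, $d\ge2$, into planar slices as in \cite{HWCS} gives $\delta_P(\gamma)\le Cn^{1-2/d}\log^8(en)$. If $\theta^*\in\cm^P$ takes values in an interval of length $v$, we obtain
\[
R(\hat\theta,\theta^*)\le C\Big(\sigma v\,n^{-1/d}\log^4(en)+\sigma^2n^{-2/d}\log^8(en)\Big).
\]
If $d=2$ and $\theta^*\in\cm^P$ is constant on each of $k$ rectangles partitioning the grid, the risk is at most $C\sigma^2(k/n)\log^8(en)$. These rates, proved in \cite{CGS,HWCS} for Gaussian errors, thus hold for all uncorrelated exchangeable errors with finite variance. Any sharpening of the Gaussian complexity bounds carries over as well. By conditioning, Corollary~\ref{cor-oracle} also bounds the in-sample risk for a random design that is independent of the errors.

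We next show that exact equality for all error laws is special to chains. A partial order is \emph{connected} if the graph of its comparable pairs is connected.

\begin{theorem}\label{thm-exact}
Let $P$ be a connected partial order without ties. Then $\delta_P(\mu)$ is the same for all i.i.d.\ errors with mean zero and variance one if and only if $P$ is a chain.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq-sgp}. For necessity, let $n\ge2$ and let $\delta$ be the common value. For a permutation $\pi$, let $\Pi_\pi$ be the isotonic projection for the order relabelled by $\pi$. Put
\[
\Phi(z)=\frac1{n!}\sum_\pi\|\Pi_\pi(z)\|^2-n\bar z^2-\frac{\delta-1}{n-1}\|z-\bar z\|^2.
\]
Isotonic projections preserve sums and commute with shifts and positive scalings. So the hypothesis implies that $\Phi$ has mean zero under every finitely supported i.i.d.\ law. For the law with mass $u_j$ at $z_j$, $1\le j\le n$, this mean is a homogeneous polynomial in $u$. Its coefficient of $u_1\cdots u_n$ is $n!\,\Phi(z)$. Hence $\Phi\equiv0$. Since $\nabla\|\Pi_\pi(z)\|^2=2\Pi_\pi(z)$, the map $\sum_\pi\Pi_\pi$ is linear.

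On each of its level sets $B$, the fit $\Pi_\pi(z)$ equals the average $\bar z_B$ \cite{RWD}. By continuity, if $z$ is close to $z^0$, the level sets of $\Pi_\pi(z)$ refine those of $\Pi_\pi(z^0)$. Moreover, any two that lie in the same level set of $\Pi_\pi(z^0)$ have equal $z^0$-averages.

Call $z$ \emph{generic} if no two disjoint nonempty sets have equal averages. Near a generic point the level sets do not change, so their number is the divergence of $\Pi_\pi$. The total number $T(z)$ of level sets, summed over $\pi$, is therefore the same for all generic $z$.

Let $N(z)$ count the permutations for which $\Pi_\pi(z)$ is constant. A fit is constant exactly when $\bar z_U\le\bar z$ for all nonempty upper sets $U$. So $N$ is constant on each open region cut out by the hyperplanes $H_B=\{z:\bar z_B=\bar z_{B^c}\}$.

Distinct unordered pairs of disjoint nonempty sets give distinct hyperplanes of equal averages. Hence the wall between two adjacent regions contains a point $z^0$ at which $\{B,B^c\}$ is the only such pair with equal averages. Near $z^0$, each fit either keeps its level sets, or has level sets $\{P\}$ or $\{B,B^c\}$. Thus $T+N$ is constant near $z^0$. It follows that $N$ takes a single value $N_0$ off the hyperplanes $H_B$.

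Let $e_i$ be the coordinate vectors. By connectedness, $z=\sum_{i\prec j}(e_i-e_j)$ satisfies $z(U)<0=z(P)$ for all nonempty proper upper sets $U$. The fit is constant on a neighborhood of this point, so $N_0>0$. On the other hand, $e_i$ lies on no $H_B$, and $\Pi_P(e_i)$ is constant exactly when $i$ is the least element of $P$. So $P$ has a least element and $N_0=(n-1)!$.

Let $P'$ be a linear extension of $P$. By \eqref{eq-sgp}, the same argument applies to $P'$ and gives the same count. Since $\cm^{P'}\subseteq\cm^P$, the fit for $P'$ is constant whenever the fit for $P$ is. Equality of the counts gives the converse off the hyperplanes $H_B$.

The vectors with constant fit form a closed convex cone with nonempty interior. It is the sum of the polar cone and the constants. Taking closures, we conclude that $\cm^P$ and $\cm^{P'}$ have the same polar cone. Hence $P=P'$.
\end{proof}

The last result shows that the factor $(\EE|Z_1|)^2$ in Theorem~\ref{thm-main} has the right order, and that independence with equal variances cannot replace exchangeability.

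\begin{proposition}\label{prop-sharp}
\begin{enumerate}
\item[(a)] For every fixed law of i.i.d.\ errors with mean zero and variance one,
\[
\inf_P\frac{\delta_P(\mu)}{\delta_P(\gamma)}\le4\pi\,(\EE|Z_1|)^2.
\]
\item[(b)] The ratio $\delta_P(\mu)/\delta_P(\gamma)$ is unbounded over partial orders $P$ and laws $\mu$ with independent symmetric coordinates of variance one.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an ordered set $B$ carrying independent standardized errors, and let $\tau=\EE M_B(Z)>0$. Form $P_m$ from $m$ mutually incomparable copies of $B$, with independent copies of the errors. Add one chain above all the copies and one chain below them. Each chain has length $N=\lceil m^{3/2}\rceil$ and carries further i.i.d.\ standardized errors. We claim that, as $m\to\infty$,
\begin{equation}\label{eq-sandwich}
\big(\tfrac12+o(1)\big)\tau^2\sqrt m\le\delta_{P_m}(\mu)\le\big(4+o(1)\big)\tau^2\sqrt m.
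\end{equation}
The lower bound follows from $\|\Pi_{P_m}(z)\|\ge M_{P_m}(z)/\sqrt{|P_m|}$ and $\EE M_{P_m}(Z)\ge m\tau$.

For the upper bound, let $E$ be the top chain. An upper set either lies in $E$ or contains it, so for $t>0$,
\[
M_{P_m}(z-t)\le M_E(z-t/2)+\big(M_{P_m\setminus E}(z)-tN/2\big)_+.
\]
Lemma~\ref{lem-level} with $\theta=0$ now gives $F(z)\le\|\Pi_E(z)\|^2+M_{P_m\setminus E}(z)^2/N$. The first term has mean $O(\log m)$ by \eqref{eq-sgp}. By independence of the copies and Doob's inequality on the bottom chain, $M_{P_m\setminus E}(Z)$ has $L^2$ norm at most $m\tau+O(\sqrt N)$. The same bound holds for $F^-$, because $M_B^\downarrow(-z)=M_B(z)-z(B)$ also has mean $\tau$. Then \eqref{eq-VF} proves \eqref{eq-sandwich}.

(a) Take $B$ to be a single point, so that $\tau=\EE|Z_1|/2$. Compare with the Gaussian value $\tau=(2\pi)^{-1/2}$.

(b) Take a complete binary tree with $k\ge3$ levels, having $2^{k-l}$ vertices at level $l=1,\dots,k$. Replace each vertex at level $l$ by a chain of $4^l$ points, called a branch. For $l\ge2$, this branch lies below its two children at level $l-1$. Let $B$ be the resulting order.

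An upper set of $B$ is a disjoint union of sets ${\uparrow}i=\{j:i\preceq j\}$, and the levels $l$ of their base points satisfy $\sum2^l\le2^k$. As $i$ runs through a branch at level $l$, the sets ${\uparrow}i$ are nested and have at most $2\cdot4^l$ points. So the largest of the sums $G({\uparrow}i)$ on this branch exceeds $u2^l$ with probability at most $e^{-u^2/4}$. With $s=2\sqrt{\log k}$, it follows that
\[
\EE M_B(G)\le s2^k+\sum_{l=1}^k2^{k-l}\,2^l\int_s^\infty e^{-u^2/4}\,du\le2^k\big(2\sqrt{\log k}+1\big).
\]

Now let each error at level $l$ take the values $\pm2^l\sqrt k$ with probability $1/(2k4^l)$ each, and be zero otherwise. Mark a branch if it has exactly one nonzero error and that error is positive. This has probability between $1/(4k)$ and $1/(2k)$. Select a branch if it is marked and no branch below it is marked. This has probability at least $1/(8k)$.

Let $U$ consist of the selected branches and all points above them. The errors above a branch are centered and independent of its selection. Therefore
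\[
\EE M_B(Z)\ge\EE Z(U)\ge\sum_{l=1}^k\frac{2^{k-l}\,2^l\sqrt k}{8k}=\frac{2^k\sqrt k}8.
\]
By \eqref{eq-sandwich}, for large $m$ the ratio in (b) is at least a universal multiple of $k/\log k$.
\end{proof}

\begin{remark}\label{rem-cones}
No bound like \eqref{eq-intro1} holds for all convex cones. Let $K$ be generated by the vectors $e_i+n^{-1/4}\one$. Then $\|\Pi_K(G)\|\le n^{-1/4}\max_i|G_i|+n^{-1/2}|\sum_iG_i|$, so $\EE\|\Pi_K(G)\|^2$ is bounded. Let the i.i.d.\ errors take the values $\pm\sqrt n$ with probability $1/(2n)$ each, and be zero otherwise. With probability at least $1/(2e)$ we have $Z=\sqrt n\,e_i$ for some $i$, so $\EE\|\Pi_K(Z)\|^2\ge\sqrt n/(8e)$.
\end{remark}

The best constant in Theorem~\ref{thm-main} remains to be found. It would also be interesting to know whether the comparison extends to total variation denoising on arbitrary graphs, or to Lipschitz regression on arbitrary metric spaces. Both problems have the supermodularity used in Lemma~\ref{lem-thin}, but our other arguments do not cover them.

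\end{document}
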